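# NONPARAMETRIC QUASI-LIKELIHOOD AND EFFICIENCY BOUNDS WITH PROPORTIONALLY MANY GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of covariates, quasi-likelihood loses no efficiency when the variance function is estimated nonparametrically. We study this question when $p/n\to\kappa\in(0,1)$. The covariates are Gaussian with unknown covariance, and the response depends on them through one index with which it is correlated. The target is the direction of the regression parameter. We propose an iteration that estimates quasi-scores from leave-one-out fits and derive its limiting distribution. Under a monotonicity condition, which holds for likelihoods that are log-concave in the index, we find the best accuracy of any equivariant estimator. It is attained in polynomial time without knowledge of the link, the variance function or the response distribution. If the likelihood is also positive, we find the sharp bound for equivariant estimators whose limiting distribution is unaffected by mean-preserving local perturbations. This bound is given by the quasi-information of a link and a variance function that have been blurred by Gaussian noise. Examples include binary and count data.

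*Key words and phrases.* Adaptive estimation, equivariance, Gauss–Markov theorem, high dimension, message passing, variance function.

## 1. Introduction.

The quasi-likelihood of Wedderburn (1974) uses only a link function and a variance function. It is optimal among linear estimating equations [McCullagh (1983)], and it attains the efficiency bound of the model in which only the mean is specified [Chamberlain (1987)]. Chiou and Müller (1999) showed that the variance function need not be known: smoothing squared residuals against fitted means gives the same limiting distribution. Chiou and Müller (1998) allowed the link to be unknown as well.

Since this smoothing is univariate, the method is attractive when there are many covariates. Its justification, however, requires the fitted means to converge to the true means. That fails when the number $p$ of covariates is proportional to the sample size $n$. Even maximum likelihood then loses its classical limiting distribution [El Karoui, Bean, Bickel, Lim and Yu (2013), Sur and Candès (2019)]. Two questions arise. Does ignorance of the variance function still cost nothing? In what sense is quasi-likelihood still optimal?

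Several related results are available in this regime. Barbier, Krzakala, Macris, Miolane and Zdeborová (2019) determined the Bayes error for isotropic designs and a known response distribution; see Zhang, Ji, Venkataramanan and Mondelli (2026) for algorithms with orthogonally invariant designs. Optimal convex losses, again for a known distribution, were studied by Bean, Bickel, El Karoui and Yu (2013) for linear models and by Taheri, Pedarsani and Thrampoulidis (2020) for binary models. Kamilov, Rangan, Fletcher and Unser (2014) adapt to finitely many unknown parameters. For unknown links, Bellec (2025) and Sawaya, Uematsu and Imaizumi (2024) obtain valid inference for particular estimators. To our knowledge, no sharp bound beyond classes of M-estimators has been available for such models with unknown covariance, nor an estimator that attains one with a completely unknown response distribution.

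We answer both questions for Gaussian covariates and for estimators of the direction of the parameter that are equivariant under linear changes of the covariates. Unpenalized likelihood and quasi-likelihood estimators have this equivariance. Theorem 4.1 gives the exact asymptotics of a nonparametric quasi-likelihood iteration. Under a condition that covers log-concave likelihoods, Theorem 4.2 bounds the accuracy of every equivariant estimator, and Theorem 5.1 shows that an automatic procedure attains the bound. When the likelihood is also positive, Theorem 4.3 gives a counterpart of Chamberlain's theorem. It shows that a final quasi-likelihood step is optimal, with a variance function that differs from the true one. For Poisson data, for instance, the optimal variance function is of negative binomial form.

The iteration is a form of orthogonal approximate message passing [Ma and Ping (2017), Rangan, Schniter and Fletcher (2019)], and we analyze it by the conditioning method of Bolthausen (2014). The bounds use an area argument in the spirit of Méasson, Montanari and Urbanke (2008) and Reeves and Pfister (2019). Here the argument is carried out along a nested family of column spaces, and no replica formula is needed.

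Section 2 states the model and Section 3 defines the estimators. The main results are in Sections 4 and 5, examples are in Section 6, and all proofs are in Section 7.

## 2. A model with proportionally many covariates.

We observe independent copies $(x_i,Y_i)$, $1\le i\le n$, of a pair $(x,Y)$. The design matrix is $X$ and the response vector is $\mathbf Y$.

**(M1)** $x\sim N_p(0,\Sigma)$ for an arbitrary unknown positive definite $\Sigma$, and $p/n\to\kappa\in(0,1)$.

**(M2)** The law of $Y$ given $x$ depends only on $\eta=x^T\beta$, where $\beta^T\Sigma\beta=1$. The law of $(\eta,Y)$ does not depend on $n$.

We write $E(Y\mid\eta)=g(\eta)$ and $\operatorname{var}(Y\mid\eta)=\sigma^2(g(\eta))$. The proofs use only that the variance is a function of $\eta$. The intercept and the length of $\beta$ are absorbed into the unknown link $g$. Neither $g$ nor $\sigma^2$ needs to be smooth.

**(M3)** $EY^2<\infty$, $E(Y\eta)>0$, and the mutual information $I(Y;\eta)$ is finite.

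The second requirement fixes the sign of $\beta$ and makes least squares a usable starting value; compare Li and Duan (1989). The third excludes noiseless continuous responses.

An estimator is *equivariant* if $\hat\beta(XA,\mathbf Y)=A^{-1}\hat\beta(X,\mathbf Y)$ for every invertible $A$. We measure its quality by the squared cotangent of its angle with $\beta$,

$$S(\hat\beta)=\frac{(\hat\beta^T\Sigma\beta)^2}{\hat\beta^T\Sigma\hat\beta-(\hat\beta^T\Sigma\beta)^2},\qquad S(0)=0 .$$

A sequence of estimators has *accuracy* $s\in(0,\infty)$ if $S(\hat\beta)\to_p s$.

Let $Z\sim N(0,1)$ be independent of $(\eta,Y)$. An estimator of accuracy $s$ predicts the index of a new observation like

$$e=e_s=\rho\eta+\bar\rho Z,\qquad \rho=\Big(\frac{s}{1+s}\Big)^{1/2},\quad \bar\rho=\Big(\frac1{1+s}\Big)^{1/2}. \tag{2.1}$$

Put $M(s)=E\operatorname{var}(\eta\mid Y,e_s)$. The next two conditions are needed only for the efficiency bounds.

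**(M4)** $M(s)\{1-M(s)\}+sM'(s)>0$ for all $s\ge0$.

This says that $sM(s)/\{1-M(s)\}$ has a positive derivative. Under (M3), it holds whenever the conditional density $p(y\mid\eta)$ is log-concave in $\eta$; see Lemma 7.1. Log-concavity holds for exponential families with canonical link, for probit regression, and for gamma and negative binomial regression with log link and fixed shape.

**(M5)** Given $\eta$, the response has a strictly positive density with respect to its marginal law.

## 3. Quasi-score estimation from leave-one-out fits.

Define the *blurred link* and the *blurred variance function* by

$$\mu_s(z)=E\{g(\eta)\mid e_s=z\},\qquad v_s(z)=E\{\sigma^2(g(\eta))\mid e_s=z\}+\operatorname{var}\{g(\eta)\mid e_s=z\}.$$

These are the targets of smoothing responses and squared residuals against the contaminated index $e_s$. The corresponding quasi-score and quasi-information are

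$$u_Q=\frac{\mu_s'(e)\{Y-\mu_s(e)\}}{v_s(e)},\qquad J_Q(s)=E\,\frac{\mu_s'(e)^2}{v_s(e)}. \tag{3.1}$$

It is useful to view $u_Q$ as a projection. The variable $\xi=\bar\rho\eta-\rho Z$ is standard normal and independent of $e$, and

$$\eta=\rho e+\bar\rho\xi,\qquad Z=\bar\rho e-\rho\xi. \tag{3.2}$$

Let $\mathcal C_F$ be the space of all square integrable functions of $(Y,e)$. Let $\mathcal C_Q$ be its closed subspace of functions that are affine in $Y$ for each $e$. Since $\operatorname{cov}(\xi,Y\mid e)=\mu_s'(e)/\sqrt s$, the quasi-score $u_Q$ is the projection of $\sqrt s\,\xi$ on $\mathcal C_Q$. Projection on $\mathcal C_F$ gives the *full score* and its information,

$$u_F=\sqrt s\,E(\xi\mid Y,e),\qquad J_F(s)=Eu_F^2=s\{1-(1+s)M(s)\}. \tag{3.3}$$

Write $\partial$ for differentiation in the second argument of $u(y,z)$. Gaussian integration by parts gives $E(Zu)=\bar\rho\,E\partial u$. By (3.2), for $H\in\{Q,F\}$ and smooth $u\in\mathcal C_H$,

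$$E(u^2-2eu+2\partial u)=E(u-u_H)^2-J_H(s). \tag{3.4}$$

The left side can be estimated without knowing $\eta$ or $s$. This is the score matching device of Cox (1985) and Hyvärinen (2005); see Feng, Kao, Xu and Samworth (2024) for its use in linear regression.

Let $b_1,b_2,\dots$ enumerate the functions $\cos(qz)$ and $\sin(qz)$ with $q$ rational. For an integer $K$, let $u_\theta$ be the linear combination, with coefficient vector $\theta$, of

$$b_j(z),\ \ y\,b_j(z)\quad(j\le K)\quad\text{for type }Q,\qquad\qquad b_l(y)b_j(z)\quad(j,l\le K)\quad\text{for type }F.$$

Given a working response $\hat\psi\in\mathbb R^n$, compute

$$\hat\beta=(X^TX)^{-1}X^T\hat\psi,\qquad \hat e\ \propto\ X\hat\beta-\frac pn\,\hat\psi,\qquad \frac1n\sum_i\hat e_i^2=1. \tag{3.5}$$

The factor of proportionality is positive, and $\hat e=0$ if normalization is impossible. Up to scale, $\hat e$ is the vector of leave-one-out fits with every leverage replaced by $p/n$.

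We start with $\hat\psi=\mathbf Y$. A *step of type* $H$ consists of three operations.

1. Let $\hat u=u_{\hat\theta}$, where $\hat\theta$ minimizes
$$\frac1n\sum_i\big\{u_\theta(Y_i,\hat e_i)^2-2\hat e_iu_\theta(Y_i,\hat e_i)+2\partial u_\theta(Y_i,\hat e_i)\big\}+\frac{|\theta|^2}{K}. \tag{3.6}$$
2. Put $\hat\psi_i=\hat u(Y_i,\hat e_i)-\hat e_i\,n^{-1}\sum_j\partial\hat u(Y_j,\hat e_j)$.
3. Update $\hat\beta$ and $\hat e$ by (3.5).

A step of type $Q$ is a nonparametric quasi-likelihood step, in which the ratio (3.1) is estimated directly. Each step requires only the solution of linear equations, and the resulting estimators are equivariant.

## 4. Asymptotic properties.

Define

$$s_0=\frac{1-\kappa}{\kappa}\,\frac{(EY\eta)^2}{EY^2-(EY\eta)^2},\qquad T_H(s)=\frac{1-\kappa}{\kappa}\,\frac{(1+s)J_H(s)}{s-J_H(s)}. \tag{4.1}$$

**THEOREM 4.1.** *Assume* (M1)–(M3). *Carry out $t$ steps of types $H_1,\dots,H_t$, and put $s_j=T_{H_j}(s_{j-1})$. For every sufficiently large fixed $K$, the resulting estimator has an accuracy $s_{t,K}$, and $s_{t,K}\to s_t$ as $K\to\infty$. If all steps have type $H$, then $s_t$ increases, as $t\to\infty$, to the smallest solution $s_H$ of $T_H(s)=s$.*

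In particular, $s_Q$ depends only on $g$, $\sigma^2$ and $\kappa$. Thus the iteration retains the classical property that two moments determine the precision of quasi-likelihood. Inference also takes a familiar form.

**COROLLARY 4.1.** *Let $\hat\beta$ be an estimator from Theorem* 4.1, *and put $\tilde\beta=\hat\beta/(\beta^T\Sigma\hat\beta)$. For nonrandom vectors $c$ not proportional to $\Sigma\beta$,*

$$\frac{\sqrt p\;c^T(\tilde\beta-\beta)}{\{c^T\Sigma^{-1}c-(c^T\beta)^2\}^{1/2}}\to_D N(0,1/s_{t,K}). \tag{4.2}$$

*If $c^T\beta=0$, the ordinary $t$-statistic for $c$ in the last least squares regression* (3.5) *converges in distribution to $N(0,1)$.*

The next result applies to all equivariant estimators, whatever their form or computational cost.

**THEOREM 4.2.** *Assume* (M1)–(M4). *Then $s_F$ is the unique solution of*

$$\frac{sM(s)}{1-M(s)}=1-\kappa. \tag{4.3}$$

*Every sequence of equivariant estimators, including those that use the law of $(\eta,Y)$, satisfies $\Pr\{S(\hat\beta)>s_F+\delta\}\to0$ for all $\delta>0$.*

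For symmetric binary models, (4.3) is equivalent to the equation that Taheri, Pedarsani and Thrampoulidis (2020) obtained as a limit for convex losses. Theorem 4.2 shows that, under (M4), no other equivariant method can pass that limit.

Steps of type $F$ exploit the assumption that the whole response distribution depends only on $\eta$. Quasi-likelihood is meant to remain valid when only the mean is correctly specified, and we now impose this as a requirement.

Let $\mathcal N$ be the set of bounded functions $\phi(Y,\eta)$ with $E(\phi\mid\eta)=E(Y\phi\mid\eta)=0$. Take $\gamma$ with $\gamma^T\Sigma\gamma=1$ and $\gamma^T\Sigma\beta=0$. Perturb the law of $(x,Y)$ by the density

$$1+n^{-1/2}\,\phi(Y,\eta)\,x^T\gamma\;1_{\{|x^T\gamma|\le\log n\}}. \tag{4.4}$$

This changes neither the law of $x$ nor $E(Y\mid x)$. It allows the variance and higher moments to depend slightly on a second direction.

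Without perturbation, any equivariant sequence of accuracy $s$ satisfies $\sqrt p\,\gamma^T\Sigma\tilde\beta\to_DN(0,1/s)$; see Lemma 7.2. We call the sequence *regular* if the same limit holds under (4.4) for every $\phi\in\mathcal N$. By equivariance, the choice of $\gamma$ is immaterial.

**THEOREM 4.3.** *Under* (M1)–(M3), *each estimator in Theorem* 4.1 *whose last step has type $Q$ is regular. Under* (M1)–(M5), *every regular equivariant sequence has accuracy at most*

$$s_R=T_Q(s_F)=\frac{1-\kappa}{\kappa}\,\frac{(1+s_F)J_Q(s_F)}{s_F-J_Q(s_F)}. \tag{4.5}$$

*The bound is sharp: the accuracy after $t$ steps of type $F$ and one of type $Q$ tends to $s_R$ when first $K\to\infty$ and then $t\to\infty$.*

On the $\sqrt n$ scale, the variance bound is $1/(\kappa s_R)$. Formally setting $\kappa=0$ and $s_F=\infty$ gives the classical value $1/E\{g'(\eta)^2/\sigma^2(g(\eta))\}$. For $\kappa>0$, the quasi-information is evaluated at the best resolution with which the index can be estimated. Higher moments enter the bound only through that resolution.

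## 5. Automatic choice of the tuning constants.

Set aside the last $n_0=\lceil\sqrt n\,\rceil$ observations. From the others, compute the estimators with $t$ steps of type $F$, for all $t,K\le\log n$. Let $\hat\beta^*$ be the first candidate that maximizes

$$\frac{\sum Y_i\,x_i^T\hat\beta}{\{n_0\sum(x_i^T\hat\beta)^2\}^{1/2}}, \tag{5.1}$$

where the sums run over the observations set aside. Candidates equal to zero are discarded.

**THEOREM 5.1.** *Under* (M1)–(M3), *$S(\hat\beta^*)\ge s_F-o_p(1)$. If* (M4) *also holds, $\hat\beta^*$ has accuracy $s_F$ and therefore attains the bound of Theorem* 4.2.

The estimator $\hat\beta^*$ is computed in polynomial time from the data alone. Under (M1)–(M4), knowledge of the link, the variance function or the entire response distribution thus has no first-order value for equivariant estimation of the direction of $\beta$.

## 6. Examples.

For the normal linear model $Y=\eta+\sigma\varepsilon$, we find $J_Q(s)=J_F(s)=s/\{1+\sigma^2(1+s)\}$. Both maps in (4.1) are then constant and equal to $s_0=(1-\kappa)/(\kappa\sigma^2)$, so least squares is efficient.

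For binary responses every function of $Y$ is affine, so $\mathcal C_Q=\mathcal C_F$ and $s_Q=s_R=s_F$. In logistic and probit models, the quasi-likelihood iteration therefore approaches the bound of Theorem 4.2 for every $\kappa<1$, without knowing the link. By comparison, the logistic maximum likelihood estimator fails to exist with probability tending to one when $\kappa>1/2$ [Candès and Sur (2020)].

For counts with $g(\eta)=\exp(a+b\eta)$, $b>0$, and $\sigma^2(\mu)=\varphi\mu$, the lognormal moment formulas give

$$\mu_s(z)=\exp\big(a+b\rho z+\tfrac12b^2\bar\rho^2\big),\qquad v_s=\varphi\mu_s+\big(e^{b^2/(1+s)}-1\big)\mu_s^2 .$$

The Poisson model, with $\varphi=1$, satisfies (M3)–(M5). Its optimal final step thus uses a negative binomial variance function, although the data are not overdispersed. The extra dispersion comes from the error in the fitted index, and the nonparametric step accounts for it automatically.

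## 7. Proofs and auxiliary results.

By equivariance, we may take $\Sigma=I$ and $\beta=(1,0,\dots,0)^T$. Then $X=[\boldsymbol\eta,G]$, where $G$ is a standard Gaussian matrix independent of $(\boldsymbol\eta,\mathbf Y)$. A bold letter denotes the vector of the $n$ independent copies of the corresponding random variable.

On $\mathbb R^n$ we use $\langle a,b\rangle=a^Tb/n$ with norm $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm. We write $a\approx b$ if $\|a-b\|\to_p0$. Let $L$ be the column space of $X$ and $P$ the orthogonal projection on $L$. A vector is *observable* if it is a measurable function of $(\mathbf Y,L)$. The fit $X\hat\beta$ of an equivariant estimator is observable.

We use two standard identities [Guo, Shamai and Verdú (2005), Guo, Wu, Shamai and Verdú (2011)]. If $(A,\eta)$ is independent of $Z$, then $M_A(s)=E\operatorname{var}(\eta\mid A,e_s)$ is continuously differentiable on $[0,\infty)$, and

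$$I(\eta;e_s\mid A)=\frac12\int_0^sM_A(r)\,dr,\qquad M_A'(s)=-E\{\operatorname{var}(\eta\mid A,e_s)^2\}. \tag{7.1}$$

The chain rule and lower semicontinuity of mutual information then give

$$I(Y;e_s)=\frac12\int_0^s\Big\{\frac1{1+r}-M(r)\Big\}dr\ \uparrow\ I(Y;\eta)\qquad(s\to\infty). \tag{7.2}$$

For a square integrable $\psi$, put $a(\psi)=E\psi\eta$ and $w(\psi)^2=E\psi^2-a(\psi)^2$. Also put

$$k(s)=1-\frac{sM(s)}{1-M(s)}=\frac{J_F(s)}{s\{1-M(s)\}}. \tag{7.3}$$

**LEMMA 7.1.** *Assume* (M3).

(i) *$J_Q$ and $J_F$ are continuous on $(0,\infty)$, and $0<J_Q(s)\le J_F(s)<s$.*

(ii) *The variable $\psi_H=u_H+J_He$ satisfies*

$$EZ\psi_H=0,\qquad a(\psi_H)=J_H/\rho,\qquad w(\psi_H)^2=J_H(s-J_H)/s. \tag{7.4}$$

(iii) *$T_H$ is nondecreasing, is at least $s_0$, and has a smallest fixed point. Moreover, $T_F(s)-s$ has the sign of $k(s)-\kappa$.*

(iv) *Under* (M4), *$k'<0$ and $k$ decreases from $1$ to $0$. Log-concavity of $p(y\mid\cdot)$ implies* (M4).

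**PROOF.** (i) We have $E\xi Y=\bar\rho EY\eta>0$, so $J_Q>0$. Also $I(\eta;Y,e_s)<\infty$, so $M(s)>0$ and $J_F<s$. Continuity of $J_F$ follows from (3.3). The integrand $\mu_s'(z)^2/v_s(z)$ in (3.1) is continuous in $s$. It is at most $s$ by the Cauchy–Schwarz inequality, so dominated convergence gives continuity of $J_Q$.

(ii) Since $e\in\mathcal C_H$, we have $Eeu_H=0$. Also $E\xi u_H=J_H/\sqrt s$. Now use (3.2).

(iii) Write a nonzero $\psi\in\mathcal C_H$ with $EZ\psi=0$ as $ce+u$, where $Eeu=0$. By (3.2), $c\bar\rho=\rho E\xi u$. Hence $a(\psi)=E\xi u/\bar\rho$ and $w(\psi)^2=Eu^2-(E\xi u)^2$. The largest squared correlation of such a $u$ with $\xi$ is $J_H/s$, so

$$T_H(s)=\frac{1-\kappa}\kappa\max\Big\{\frac{a(\psi)^2}{w(\psi)^2}:\ 0\neq\psi\in\mathcal C_H,\ EZ\psi=0\Big\}.$$

The choice $\psi=Y$ gives $T_H\ge s_0$.

For $s'>s$, realize $e_s$ by adding independent Gaussian noise to $e_{s'}$ and rescaling. Averaging $\psi$ over this noise preserves $a(\psi)$ and affinity in $Y$, and does not increase $E\psi^2$. It also preserves the constraint, because the noise $Z'$ in $e_{s'}$ satisfies $EZ'\psi=E(Z'Z)\,EZ\psi=0$. Thus $T_H$ is nondecreasing.

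The statement about signs follows from (3.3) and (4.1). By (7.2), $\int_0^\infty J_F(s)/\{s(1+s)\}\,ds<\infty$, so $\liminf_{s\to\infty}k(s)=0$. Hence $T_Q(s)\le T_F(s)<s$ for some $s$, and continuity gives a smallest fixed point.

(iv) Differentiating (7.3) shows that (M4) is equivalent to $k'<0$. Clearly $k(0)=1$, and the limit at infinity was found in (iii). Under log-concavity, the conditional density of $\eta$ given $(Y,e_s)$ is a log-concave function times a normal density with variance $1/(1+s)$. Its variance is therefore at most $1/(1+s)$ [Brascamp and Lieb (1976)]. By (7.1),

$$-sM'(s)\le \frac{s}{1+s}M(s)<M(s)\{1-M(s)\},$$

since (M3) gives $0<M(s)<1/(1+s)$. □

**LEMMA 7.2.** *Assume* (M1) *and* (M2). *Let $\hat\beta=(\hat\beta_1,\hat\beta_-)$ be equivariant and nonzero, put $v=X\hat\beta/\|X\hat\beta\|$, and let $\vartheta$ be the angle between $v$ and $\boldsymbol\eta$. Then*

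$$\hat\beta_1/|\hat\beta_-|=\{\sqrt{1-\kappa}+o_p(1)\}\cot\vartheta+o_p(1). \tag{7.5}$$

*If $\hat\beta$ has accuracy $s$, then* (4.2) *holds with variance $1/s$. In that case $\hat\beta$ is regular if and only if*

$$\langle v,\boldsymbol\phi\rangle\to_p0\qquad\text{for all }\phi\in\mathcal N. \tag{7.6}$$

**PROOF.** Write $G=\boldsymbol\eta c^T+G_\perp$, where the columns of $G_\perp$ are orthogonal to $\boldsymbol\eta$. Write $X\hat\beta=\alpha\boldsymbol\eta+r$ with $r\perp\boldsymbol\eta$. Then

$$G_\perp\hat\beta_-=r,\qquad \hat\beta_1=\alpha-c^T\hat\beta_- .$$

The quantities $\alpha$, $r$ and $\hat\beta_-$ are determined by $(\boldsymbol\eta,\mathbf Y,G_\perp)$. Given these variables, $c\sim N(0,I/|\boldsymbol\eta|^2)$. Hence $c^T\hat\beta_-=O_p(n^{-1/2})|\hat\beta_-|$.

Given $(\boldsymbol\eta,\mathbf Y,L)$, write $G_\perp=UR$, with $U$ a fixed orthonormal basis of $L\cap\boldsymbol\eta^\perp$. By rotation invariance, $RR^T$ is a standard Wishart matrix of dimension $p-1$ with $n-1$ degrees of freedom. Thus $|\hat\beta_-|^2=|r|^2/\chi^2_{n-p+1}$, which proves (7.5).

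Replacing $G$ by $GO$, with $O$ orthogonal, rotates $\hat\beta_-$ and $G^T\boldsymbol\phi$ together and leaves $\hat\beta_1$ unchanged. The pair

$$\hat\beta_-/\hat\beta_1,\qquad G^T\boldsymbol\phi/\sqrt{np}$$

is therefore uniformly oriented given its Gram matrix. This proves (4.2). The diagonal entries of the Gram matrix tend to $1/s$ and $E\phi^2$. Since $E\phi\eta=0$, the off-diagonal entry is

$$C_n=(n/p)^{1/2}\langle X\hat\beta/\hat\beta_1,\boldsymbol\phi\rangle+o_p(1).$$

The first part of the proof shows that $\|X\hat\beta\|/|\hat\beta_1|$ has a finite positive limit. So (7.6) is equivalent to $C_n\to_p0$ for every $\phi\in\mathcal N$.

Take $\gamma$ to be the last coordinate vector. The log-likelihood ratio of (4.4) is $n^{-1/2}\sum_ix_{ip}\phi_i-\frac12E\phi^2+o_p(1)$. The sequence $C_n$ is tight. Along a subsequence with $C_n\to_DC$, Le Cam's third lemma shows that the limit of $\sqrt p\,\tilde\beta_p$ under (4.4) is the convolution of $N(0,1/s)$ with the law of $C$. This equals $N(0,1/s)$ exactly when $C=0$. □

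**LEMMA 7.3.** *Assume* (M1) *and* (M2). *On an enlarged probability space one can successively construct independent standard Gaussian vectors $\mathbf N_1,\mathbf N_2,\dots$, independent of $(\boldsymbol\eta,\mathbf Y)$, with the following property. Suppose $m$ of them have been constructed. Let $\psi$ be a fixed square integrable function of $(\eta,Y,N_1,\dots,N_m)$ with $E\psi N_j=0$ for $j\le m$. After at most one further vector is constructed,*

$$P\boldsymbol\psi\approx\kappa\boldsymbol\psi+(1-\kappa)a(\psi)\boldsymbol\eta+\sqrt{\kappa(1-\kappa)}\,w(\psi)\mathbf Z', \tag{7.7}$$

*where $Z'$ is a linear combination of the $N_j$ with unit variance and $E\psi Z'=0$. In particular,*

$$\|P\boldsymbol\psi\|^2\to_pa(\psi)^2+\kappa w(\psi)^2. \tag{7.8}$$

**PROOF.** We maintain the following structure by induction.

- There are functions $W_1,\dots,W_m$ of $(\eta,Y,N_1,\dots,N_m)$ such that $\eta$, the $W_j$ and the $N_j$ are orthonormal in $L^2$.
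- There are vectors $\nu_j\approx\mathbf W_j$ and $\nu_j'\approx\mathbf N_j$ with $P\nu_j\approx\kappa\nu_j+\sqrt{\kappa(1-\kappa)}\,\nu'_j$.
- The span $\mathcal E$ of $\boldsymbol\eta$ and all $\nu_j,\nu_j'$ is invariant under $P$. Given $(\boldsymbol\eta,\mathbf Y)$ and everything constructed so far, the restriction of $P$ to $\mathcal E^\perp$ is a uniformly distributed projection of rank $p-1-m$.

This holds for $m=0$. Given $\psi$, write

$$\psi-a(\psi)\eta=\sum_{j\le m}c_jW_j+c_{m+1}W_{m+1},$$

where $W_{m+1}$ has unit norm and is orthogonal to $W_1,\dots,W_m$. If $c_{m+1}=0$, no extension is needed. Otherwise $W_{m+1}$ is also orthogonal to $\eta,N_1,\dots,N_m$. By the law of large numbers, the normalized projection $\nu$ of $\mathbf W_{m+1}$ on $\mathcal E^\perp$ then satisfies $\nu\approx\mathbf W_{m+1}$.

Uniformity gives $P\nu=b\nu+\sqrt{b(1-b)}\,\nu'$. Here $b$ has a beta distribution and tends to $\kappa$, and $\nu'$ is a uniform unit vector orthogonal to $\mathcal E$ and $\nu$. Using independent auxiliary randomness, represent $\nu'$ as the normalized projection of a new standard Gaussian vector $\mathbf N_{m+1}$ on that orthogonal complement. The codimension is bounded, so $\nu'\approx\mathbf N_{m+1}$.

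Since $P^2=P$, the plane spanned by $\nu$ and $\nu'$ is invariant under $P$. The conditional law of $P$ on the remaining complement is still rotation invariant. This completes the induction.

Now (7.7) holds with $w(\psi)Z'=\sum_jc_jN_j$; this term is absent if $w(\psi)=0$. Taking the inner product with $\boldsymbol\psi$ gives (7.8). □

**PROOF OF THEOREM 4.1.** Suppose $\hat\psi\approx\boldsymbol\psi$, where $\psi$ is as in Lemma 7.3 and $a(\psi),w(\psi)>0$. By (7.7), the update (3.5) gives $\hat e\approx\mathbf e_{s'}$, with noise $Z'$ and

$$s'=\frac{1-\kappa}{\kappa}\,\frac{a(\psi)^2}{w(\psi)^2}. \tag{7.9}$$

Since $\langle P\boldsymbol\psi,\boldsymbol\eta\rangle\to_pa(\psi)$, equations (7.8) and (7.5) show that $\hat\beta$ has accuracy $s'$. They also give

$$\sin^2\vartheta\to_pd_\kappa(s'),\qquad\text{where}\quad d_x(s)=\frac{1-x}{1-x+s}. \tag{7.10}$$

For the starting value $\psi=Y$ we obtain $s'=s_0$.

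Next suppose $\hat e\approx\mathbf e_s$, where $Z$ is a linear combination of the $N_j$. The $b_j$ and their derivatives are bounded and Lipschitz, and $EY^2<\infty$. Therefore the coefficients of the quadratic (3.6) converge, and $\hat\theta$ tends to the minimizer of the population criterion. Call the corresponding function $u_K$. Then $\hat\psi\approx\boldsymbol\psi_K$, where

$$\psi_K=\Pi u_K,\qquad \Pi u=u-\frac{EZu}{\bar\rho}\,e .$$

We have $EN_j\psi_K=E(N_jZ)\,EZ\psi_K=0$, so Lemma 7.3 applies again.

It remains to let $K\to\infty$. Suppose the accuracies entering a step satisfy $s^{(K)}\to s\in(0,\infty)$. Compare the population criterion at $u_K$ with its value at a fixed finite combination $u^0$ of the basis functions. By (3.4), dominated convergence and continuity of $J_H$,

$$\limsup_{K\to\infty}E_{s^{(K)}}(u_K-u_H)^2\le E_s(u^0-u_H)^2 .$$

The span of the $b_j$ is dense in $L^2$ of every finite measure on $\mathbb R$, and their products have the same property on $\mathbb R^2$. So the right side can be made arbitrarily small.

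Since $\Pi u_H=\psi_H$, the quantities $a(\psi_K)$ and $w(\psi_K)$ tend to the positive values in (7.4). Hence (7.9) tends to $T_H(s)$. Induction over the steps proves that $s_{t,K}\to s_t$. The last assertion follows from Lemma 7.1(i) and (iii). □

**PROOF OF COROLLARY 4.1.** Lemma 7.2 gives (4.2). Suppose $c^T\beta=0$ and $|c|=1$, and let $w=w(\psi)$ for the last working response. By (7.8) and the proof of Lemma 7.2, $|\hat\beta_-|^2\to_p\kappa w^2/(1-\kappa)$. Thus $\sqrt n\,c^T\hat\beta\to_DN(0,w^2/(1-\kappa))$. By (7.8), the residual mean square $|\hat\psi-P\hat\psi|^2/(n-p)$ tends to $w^2$. Finally, $nc^T(X^TX)^{-1}c\to_p1/(1-\kappa)$. □

We turn to the bounds. Extend $X$ by independent Gaussian columns to a square matrix, and let $L_j$ be the span of its first $j$ columns. Let $A$ be either $Y$ or $Y$ together with a finitely valued variable generated from $(\eta,Y)$ and independent randomness. The proof of Theorem 4.1 applies to $A$ if the basis of type $F$ is multiplied by the indicators of the added variable.

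For $j<l$, the variables $\mathbf A,\boldsymbol\eta,L_j,L_l$ form a Markov chain. Hence

$$I(\mathbf A;L_l)+I(\mathbf A;L_j\mid L_l)=I(\mathbf A;L_j)\le nI(A;\eta). \tag{7.11}$$

The next lemma shows that accurate estimation forces the increments in (7.11) to be large. We will then see that the iteration of type $F$ accounts for all of $nI(A;\eta)$.

Put $\omega(d)=\frac12(d-1-\log d)$. Let $s_A(x)$ be the limiting accuracy of the iteration of type $F$ for the response $A$ when $\kappa=x$.

**LEMMA 7.4.** *Assume* (M1)–(M3). *Let $j/n\to x_0$ and $l/n\to x_1$, where $0<x_0<x_1<1$. If $s_A$ is continuous on $[x_0,x_1]$, then*

$$\liminf_{n\to\infty}\frac1nI(\mathbf A;L_j\mid L_l)\ge\int_{x_0}^{x_1}\omega\{d_x(s_A(x))\}\,dx. \tag{7.12}$$

**PROOF.** Let $v\in L_l$ be a unit vector depending on $(\mathbf A,L_l)$, whose angle with $\boldsymbol\eta$ has squared sine tending to $d\in(0,1)$. Let $\Delta$ be its squared distance from $L_j$, and put $\lambda=1-x_0/x_1$.

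Given $(\mathbf A,\boldsymbol\eta,L_l)$, the space $L_j$ is uniform among the $j$-dimensional subspaces of $L_l$ that contain $\boldsymbol\eta$. Therefore $\Delta\to_p\lambda d$.

Now consider the law that has the same marginals for $(\mathbf A,L_l)$ and $(L_j,L_l)$, but under which $\mathbf A$ and $L_j$ are independent given $L_l$. Since $\boldsymbol\eta$ is standard Gaussian, $L_j$ is then uniform in $L_l$, and $\Delta\sim\operatorname{Beta}((l-j)/2,\,j/2)$. For $d<d'<1$, Stirling's formula shows that the event $\{\Delta\le\lambda d'\}$ has probability at most

$$\exp\Big[-\frac{nx_1}2\Big\{\lambda\log\frac1{d'}+(1-\lambda)\log\frac{1-\lambda}{1-\lambda d'}\Big\}+o(n)\Big].$$

The conditional mutual information is the Kullback–Leibler divergence between these two laws. If an event has probabilities $\pi_1$ and $\pi_2$ under them, the divergence is at least $\pi_1\log(1/\pi_2)-\log2$. Letting $d'\downarrow d$, we obtain

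$$\liminf\frac1nI(\mathbf A;L_j\mid L_l)\ge(x_1-x_0)\,\omega(d)-O(\lambda^2),$$

uniformly in $d$ for $\lambda\le1/2$. By (7.10), $d$ can be taken arbitrarily close to $d_{x_1}(s_A(x_1))$. Apply this bound to the intervals of a partition of $[x_0,x_1]$, add the results by (7.11), and let the mesh tend to zero. □

**LEMMA 7.5.** *Assume* (M1)–(M4). *Let $B=1_{\{\eta>c\}}$ for a constant $c$, and let $\tau$ be any two-valued function of $(\boldsymbol\eta,\mathbf Y,L)$. With $\mathrm H$ denoting entropy,*

$$\liminf_{n\to\infty}\frac1n\sum_i\mathrm H(B_i\mid\mathbf Y,L,\tau)\ge\mathrm H(B\mid Y,e_{s_F}).$$

**PROOF.** By Lemma 7.1, $s(x)=s_Y(x)$ is the inverse function of $k$. Define

$$\Phi_x(s)=\frac12\int_0^s\{d_x(r)-M(r)\}\,dr=I(Y;e_s)+\frac{1-x}2\log\Big(1+\frac s{1-x}\Big)-\frac12\log(1+s).$$

Its derivative in $s$ has the sign of $k(s)-x$. Its maximum $\Lambda(x)$ is therefore attained at $s(x)$. Its derivative in $x$ is $-\omega(d_x(s))$, so

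$$\Lambda'(x)=-\omega\{d_x(s(x))\}. \tag{7.13}$$

As $x\to1$, we have $0\le\Lambda(x)\le s(x)/2\to0$. We also have $\Phi_x(s)\le I(Y;\eta)$, and $\Phi_x(s)\to I(Y;e_s)$ as $x\to0$. Thus (7.2) gives $\Lambda(0+)=I(Y;\eta)$. Lemma 7.4 and (7.13) yield

$$\liminf n^{-1}I(\mathbf Y;L)\ge\Lambda(\kappa). \tag{7.14}$$

Now reveal a small fraction of the $B_i$. Let $D$ be an independent Bernoulli variable with mean $\epsilon$, and put $A=(Y,D,DB)$. The function $\iota(s)=I(B;e_s\mid Y)$ is continuous and increases to $\iota(\infty)=\mathrm H(B\mid Y)$. A subscript $A$ will denote quantities formed with $A$ in place of $Y$. By (7.1),

$$M_A=(1-\epsilon)M+\epsilon M_{(Y,B)},\qquad\Phi_{A,x}=\Phi_x+\epsilon\iota,\qquad I(A;\eta)=I(Y;\eta)+\epsilon\iota(\infty).$$

Fix $x_0\in(0,\kappa)$ and $\bar s>s(x_0)$. As $\epsilon\to0$, $k_A\to k$ in $C^1[0,\bar s]$. For small $\epsilon$, it follows that $k_A'<0$ on $[0,\bar s]$ and $k_A(\bar s)<x_0$. On $[x_0,\kappa]$, the function $s_A(x)$ is then continuously differentiable and maximizes $\Phi_{A,x}$ over $[0,\bar s]$. The maximum $\Lambda_A(x)$ satisfies the analogue of (7.13), and

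$$\Lambda_A(x_0)\ge\Lambda(x_0)+\epsilon\iota(s(x_0)),\qquad\Lambda_A(\kappa)\le\Lambda(\kappa)+\epsilon\iota(s_A(\kappa)).$$

Apply Lemma 7.4 to $A$ on $[x_0,\kappa]$, and to $Y$ on compact subintervals of $(0,x_0]$. The latter bounds also hold for $\mathbf A$, because $Y$ is a function of $A$. By (7.11),

$$\begin{aligned}\limsup n^{-1}I(\mathbf A;L)&\le I(A;\eta)-\{\Lambda_A(x_0)-\Lambda_A(\kappa)\}-\{I(Y;\eta)-\Lambda(x_0)\}\\&\le\Lambda(\kappa)+\epsilon\{\iota(s_A(\kappa))+\iota(\infty)-\iota(s(x_0))\}.\end{aligned}\tag{7.15}$$

The $B_i$ are independent given $\mathbf Y$, and $\mathbf D$ is independent of $(\boldsymbol\eta,\mathbf Y,L,\tau)$. Subadditivity of entropy therefore gives

$$\epsilon\sum_iI(B_i;L,\tau\mid\mathbf Y)\le I\big((D_iB_i)_{i\le n};L,\tau\mid\mathbf Y,\mathbf D\big)\le I(\mathbf A;L)-I(\mathbf Y;L)+\log2 .$$

Divide by $n\epsilon$ and use (7.14) and (7.15). Let $\epsilon\to0$, so that $s_A(\kappa)\to s_F$. Then let $x_0\to0$, so that $s(x_0)\to\infty$. We obtain

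$$\limsup n^{-1}\sum_iI(B_i;L,\tau\mid\mathbf Y)\le\iota(s_F).$$

Subtracting this from $\mathrm H(B\mid Y)$ proves the lemma. □

From now on $s=s_F$, and $\bar\phi=E(\phi\mid Y,e)$. The following lemma says that the leave-one-out fits are asymptotically sufficient.

**LEMMA 7.6.** *Assume* (M1)–(M4). *There is a standard Gaussian vector $\mathbf Z$, independent of $(\boldsymbol\eta,\mathbf Y)$, such that $\mathbf e=\rho\boldsymbol\eta+\bar\rho\mathbf Z$ has the following properties.*

(i) *$\mathbf e\approx\hat e$ for an observable $\hat e$.*

(ii) *Equation* (7.8) *holds for every $\psi\in\mathcal C_F$ with $EZ\psi=0$.*

(iii) *For every square integrable $\phi(Y,\eta)$ and every observable $r$ with $\|r\|=O_p(1)$,*

$$\langle r,\boldsymbol\phi-\bar{\boldsymbol\phi}\rangle\to_p0. \tag{7.16}$$

*The same holds for $r=P\boldsymbol\psi$ with $\psi\in\mathcal C_F$.*

**PROOF.** Choose a sequence of pairs $(t,K)$ for the iteration of type $F$ such that $s_{t,K}\to s_F$. For each pair, the proof of Theorem 4.1 supplies $\hat e$ and $\mathbf Z$. Lemma 7.3 gives (7.8) for $\Pi u$ at accuracy $s_{t,K}$, whenever $u$ is a rational combination of the basis functions. Replacing $s_{t,K}$ by $s_F$ changes $e$ and each $\Pi u$ by amounts that tend to zero in $L^2$.

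Let the pair depend on $n$ sufficiently slowly. A diagonal argument gives (i), and gives (ii) for this countable family. The family is dense in $\{\psi\in\mathcal C_F:EZ\psi=0\}$ and $P$ is a contraction, so (ii) follows.

For (iii), we may assume $\|r\|\le1$. First take $\phi=B$ as in Lemma 7.5. Given $\delta>0$, choose a Lipschitz function $q(y,z)$, with values in a compact subset of $(0,1)$, whose expected logarithmic loss for predicting $B$ is at most $\mathrm H(B\mid Y,e)+\delta$. Put

$$\hat q_i=q(Y_i,\hat e_i),\qquad\tau=\operatorname{sign}\langle r,\mathbf B-\hat q\rangle,\qquad\pi_i=E(B_i\mid\mathbf Y,L,\tau),$$

with $\operatorname{sign}0=1$. By (i), the average expected loss of the $\hat q_i$ is at most $\mathrm H(B\mid Y,e)+\delta+o(1)$. Lemma 7.5 then bounds the average expected Bernoulli divergence of $\pi_i$ from $\hat q_i$ by $\delta+o(1)$. Pinsker's inequality gives $E\|\pi-\hat q\|^2\le\delta/2+o(1)$. Consequently,

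$$E|\langle r,\mathbf B-\hat q\rangle|=E\{\tau\langle r,\pi-\hat q\rangle\}\le\sqrt{\delta/2}+o(1).$$

Pinsker's inequality also gives $E\{q(Y,e)-\bar B\}^2\le\delta/2$. Since $\delta$ is arbitrary, (7.16) holds for $B$.

It also holds for $b(Y)B$ with $b$ bounded, because $b(Y_i)$ can be absorbed into $r_i$. Such functions span a dense subspace of $L^2(Y,\eta)$, which proves (7.16). Finally, by (i) and Lipschitz approximation of $\psi$, the vector $P\boldsymbol\psi$ is within $\delta+o_p(1)$ of an observable vector for every $\delta>0$. □

**PROOF OF THEOREM 4.2.** Equation (4.3) and uniqueness follow from Lemma 7.1. Let $v=X\hat\beta/\|X\hat\beta\|$, with $v=0$ if $\hat\beta=0$. By (7.16),

$$|\langle v,\boldsymbol\eta\rangle|\le\|\bar{\boldsymbol\eta}\|+o_p(1)=\{1-M(s_F)\}^{1/2}+o_p(1).$$

Now (7.5) and (4.3) give

$$S(\hat\beta)\le(1-\kappa)\frac{1-M(s_F)}{M(s_F)}+o_p(1)=s_F+o_p(1).\qquad\square$$

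**LEMMA 7.7.** *Under* (M3) *and* (M5), *$u_F-u_Q$ belongs to the $L^2$ closure of $\{\bar\phi:\phi\in\mathcal N\}$.*

**PROOF.** The variable $u_F-u_Q$ is orthogonal to $\mathcal C_Q$. It therefore suffices to show that any $u\in\mathcal C_F$ orthogonal to all $\bar\phi$ belongs to $\mathcal C_Q$. For such a $u$, the function $u^\circ(y,\eta)=E_Z\,u(y,\rho\eta+\bar\rho Z)$ is orthogonal to $\mathcal N$.

By (M3) and (M5), $Y$ is nondegenerate given $\eta$, so $\operatorname{cov}(Y,\tanh Y\mid\eta)>0$. We can thus choose functions $a_0,a_1$ of $\eta$ such that $R=u^\circ-a_0-a_1Y$ is conditionally orthogonal to $1$ and $\tanh Y$. For bounded $b$, we can likewise choose functions $c_0,c_1$ of $\eta$ such that $b(Y)-c_0-c_1\tanh Y$ is conditionally orthogonal to $1$ and $Y$.

Multiplied by the indicator of any set of $\eta$ on which $c_0$ and $c_1$ are bounded, this last function lies in $\mathcal N$. It follows that $E\{R\,b(Y)\mid\eta\}=0$ for every bounded $b$, so $R=0$. By (M5), $u^\circ(y,\eta)=a_0(\eta)+a_1(\eta)y$ almost everywhere for the product of the marginal laws.

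For almost every triple $(y_1,y_2,y_3)$, the determinant with rows $(1,y_j,u(y_j,z))$ is therefore a function of $z$ whose Gaussian convolution vanishes. By completeness of the normal location family, the determinant vanishes almost everywhere. Hence $u(\cdot,z)$ is affine for almost every $z$. □

**PROOF OF THEOREM 4.3.** After a step of type $Q$, the limiting working response $\psi$ is affine in $Y$. Its coefficients depend only on the leave-one-out fit entering that step, which is independent of $Y$ given $\eta$. For $\phi\in\mathcal N$, we thus have $E\psi\phi=E\eta\phi=EZ'\phi=0$. Equation (7.7) gives (7.6), so the estimator is regular. Sharpness follows from Theorem 4.1 and continuity of $T_Q$.

For the bound, evaluate all quantities at $s=s_F$. By (4.3), (7.3) and (3.2),

$$M=\frac{1-\kappa}{1-\kappa+s},\qquad\frac{J_F}{1-M}=\kappa s,\qquad\bar\eta=\frac\rho s\,(u_F+se).$$

Write $a_H=a(\psi_H)$. Lemma 7.6 and $T_F(s)=s$ give

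$$\|P\boldsymbol\psi_F\|^2\to_p\frac{a_F^2}{1-M},\qquad\langle P\boldsymbol\psi_F,\bar{\boldsymbol\eta}\rangle\to_pa_F,\qquad\|\bar{\boldsymbol\eta}\|^2\to_p1-M .$$

Thus equality holds asymptotically in the Cauchy–Schwarz inequality, and

$$P\boldsymbol\psi_F\approx\frac{a_F}{1-M}\,\bar{\boldsymbol\eta}=\frac{\kappa s}{\rho}\,\bar{\boldsymbol\eta}.$$

Let $v\in L$ be the normalized fit of a regular estimator, and put $\ell=\langle v,\boldsymbol\eta\rangle$. By (7.16) and the last display,

$$\langle v,\mathbf u_F+s\mathbf e\rangle=\frac s\rho\,\ell+o_p(1),\qquad\langle v,\mathbf u_F+J_F\mathbf e\rangle=\frac{\kappa s}\rho\,\ell+o_p(1).$$

Subtracting, and using $s-J_F=s(1+s)M$, we get

$$\langle v,\mathbf e\rangle=\frac1\rho\Big(1-\frac\kappa{1+s}\Big)\ell+o_p(1).$$

By (7.6) and (7.16), $\langle v,\bar{\boldsymbol\phi}\rangle\to_p0$ for all $\phi\in\mathcal N$. Lemma 7.7 then gives $\langle v,\mathbf u_F-\mathbf u_Q\rangle\to_p0$. Combining these relations,

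$$\langle v,P\boldsymbol\psi_Q\rangle=\langle v,\mathbf u_Q+J_Q\mathbf e\rangle=C\ell+o_p(1),\qquad C=\frac1\rho\Big\{J_Q+\frac{\kappa(s-J_Q)}{1+s}\Big\}.$$

By (7.4), $Ca_Q=a_Q^2+\kappa w(\psi_Q)^2$. By Lemma 7.6(ii), this is the limit of $\|P\boldsymbol\psi_Q\|^2$. The Cauchy–Schwarz inequality now yields

$$\ell^2\le\frac{a_Q^2}{a_Q^2+\kappa w(\psi_Q)^2}+o_p(1).$$

By (7.5), the accuracy is at most $(1-\kappa)a_Q^2/\{\kappa w(\psi_Q)^2\}=T_Q(s_F)$. □

**PROOF OF THEOREM 5.1.** Condition on the first $n-n_0$ observations. For a candidate $\hat\beta$, put $r=\hat\beta_1/|\hat\beta|$. On the observations set aside,

$$x_i^T\hat\beta/|\hat\beta|=r\eta_i+(1-r^2)^{1/2}\zeta_i,$$

where $\zeta_i$ is standard normal and independent of $(\eta_i,Y_i)$.

The average of $Y_i\eta_i$ is common to all candidates and tends to $EY\eta$. The averages of $Y_i\zeta_i$ and of $(x_i^T\hat\beta)^2/|\hat\beta|^2$ have means $0$ and $1$ and variances $O(1/n_0)$. There are at most $\log^2n$ candidates. By Chebyshev's inequality, (5.1) equals $r\,EY\eta+o_p(1)$ uniformly over them.

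The selected candidate therefore has a value of $r$ at least that of any fixed pair $(t,K)$, up to $o_p(1)$. Since $p/(n-n_0)\to\kappa$, Theorem 4.1 and its proof give fixed pairs for which $r$ has a positive limit and the accuracy is arbitrarily close to $s_F$. This proves the first assertion. The estimator $\hat\beta^*$ is equivariant, so Theorem 4.2 gives the second. □

## REFERENCES

BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. and ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116** 5451–5460.

BEAN, D., BICKEL, P. J., EL KAROUI, N. and YU, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110** 14563–14568.

BELLEC, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. *Ann. Statist.* **53**.

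BOLTHAUSEN, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333–366.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22** 366–389.

CANDÈS, E. J. and SUR, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48** 27–42.

CHAMBERLAIN, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

CHIOU, J.-M. and MÜLLER, H.-G. (1998). Quasi-likelihood regression with unknown link and variance functions. *J. Amer. Statist. Assoc.* **93** 1376–1387.

CHIOU, J.-M. and MÜLLER, H.-G. (1999). Nonparametric quasi-likelihood. *Ann. Statist.* **27** 36–64.

COX, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

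EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

GUO, D., WU, Y., SHAMAI, S. and VERDÚ, S. (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* **57** 2371–2385.

HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6** 695–709.

KAMILOV, U. S., RANGAN, S., FLETCHER, A. K. and UNSER, M. (2014). Approximate message passing with consistent parameter estimation and applications to sparse learning. *IEEE Trans. Inform. Theory* **60** 2969–2985.

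LI, K.-C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

MA, J. and PING, L. (2017). Orthogonal AMP. *IEEE Access* **5** 2020–2033.

MCCULLAGH, P. (1983). Quasi-likelihood functions. *Ann. Statist.* **11** 59–67.

MÉASSON, C., MONTANARI, A. and URBANKE, R. (2008). Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory* **54** 5277–5307.

RANGAN, S., SCHNITER, P. and FLETCHER, A. K. (2019). Vector approximate message passing. *IEEE Trans. Inform. Theory* **65** 6664–6684.

REEVES, G. and PFISTER, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* **65** 2252–2283.

SAWAYA, K., UEMATSU, Y. and IMAIZUMI, M. (2024). High-dimensional single-index models: Link estimation and marginal inference. arXiv:2404.17812.

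SUR, P. and CANDÈS, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116** 14516–14525.

TAHERI, H., PEDARSANI, R. and THRAMPOULIDIS, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. *Proc. Mach. Learn. Res.* **108**.

WEDDERBURN, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61** 439–447.

ZHANG, Y., JI, H. C., VENKATARAMANAN, R. and MONDELLI, M. (2026). Optimal estimation in orthogonally invariant generalized linear models: Spectral initialization and approximate message passing. arXiv:2602.09240.
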